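# Sharp Thresholds and Necessary Structure for Randomly-projected Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for every data distribution, how many random projections a linear classifier needs. Let $\sqrt{\Delta}$ be the mean distance from a standard Gaussian vector to the non-convex set of linear classifiers with error at most $\varepsilon$. With high probability for large $\Delta$, no classifier has error below $\varepsilon$ after $(1-\eta)\Delta$ projections, while some classifier has error $O(\varepsilon/\eta^2)$ after $(1+\eta)\Delta$ projections. Expected error $\varepsilon+\eta$ is reached with $O((1+\Delta)/\eta^3)$ projections, and subgaussian matrices match Gaussian ones up to constants. We also identify the structure that the data must have if *any* class of bounded VC dimension, linear or not, is to succeed after projection.

## 1. Introduction

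Multiplying the data by a random matrix is one of the cheapest ways to reduce dimension before learning. It raises two questions. How many rows does the matrix need for a given classification problem? Which problems survive the projection at all?

Most earlier work gives sufficient conditions. Arriaga & Vempala (1999) showed that a large margin is enough. Durrant & Kabán (2013) removed all assumptions on the data by computing the exact probability that projection flips a predicted label. They asked for an extension to other random matrices, and for other structures that make projection harmless. Kabán & Durrant (2017) extended the upper bounds to subgaussian matrices and to data of small Gaussian width. Reeve & Kabán (2021) obtained nearly minimax rates under margin and moment conditions, and McVay et al. (2022) gave conditions that preserve separability. For an individual distribution, such conditions can ask for far more projections than are needed.

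An exact answer is known when two convex classes are to be separated without error. Bandeira et al. (2014) derived it from the escape theorem of Gordon (1988) and the matching converse of Amelunxen et al. (2014). Gordon's method also applies to non-convex problems, as in Larsen et al. (2022) and Montanari & Zhou (2022), but there it only shows that too few projections fail. The converse uses convexity, and it is false for general cones. Once errors are allowed, the set of good classifiers is no longer convex.

Here we prove a converse for the zero-one loss under an arbitrary distribution, with the sharp constant in the number of projections. The idea is to condition on the exponentially unlikely event that a large sample contains no errors. On that event the problem is convex, and a leave-one-out argument carries the conclusion back to the distribution with no logarithmic loss.

For non-linear classifiers we show that a random projection acts like a low-rank map plus independent noise. Related theorems of Diaconis & Freedman (1984), Dasgupta et al. (2006) and Meckes (2012) require the data to be spread over many directions. Ours has no such hypothesis, because it sets aside a subspace of small dimension. It leads to a condition on the data that every class of bounded VC dimension needs, and that is also sufficient, up to polynomial factors, when the data carry a trace of noise.

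## 2. Preliminaries

### 2.1. The Classification Problem

Let $(x,y)\sim\mathcal D$, a distribution on $(\mathbb R^d\setminus\{0\})\times\{-1,1\}$, and put $z=yx$. The error of a linear classifier $w\in\mathbb R^d$ is
$$\mathrm{err}(w)=\Pr\{\langle w,z\rangle\le0\}.$$
A finite sequence of vectors is *separable* if some vector has positive inner product with all of them.

Unless stated otherwise, $R$ is a $k\times d$ matrix with i.i.d. $\mathcal N(0,1)$ entries. The least error of a linear classifier on the projected data is
$$e(R)=\inf_{u\in\mathbb R^k}\mathrm{err}(R^Tu).$$
Taking the first row of $R$ with the better of its two signs shows that $\mathrm E\,e(R)\le1/2$.

With $g\sim\mathcal N(0,I_d)$, define
$$G_\varepsilon=\{w:\mathrm{err}(w)\le\varepsilon\},\qquad \Delta(\varepsilon)=\big(\mathrm E\,\mathrm{dist}(g,G_\varepsilon)\big)^2 .$$

We also consider classes $\mathcal H$ of measurable maps $\varphi:\mathbb R^k\to\{-1,1\}$, with $\mathrm{err}(\varphi\circ R)=\Pr\{\varphi(Rx)\ne y\}$. The class may depend on $\mathcal D$ but not on $R$. For measurability we take it to be countable.

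For a subspace $F$, let $P_F$ be the orthogonal projection onto $F$, and put
$$\sigma_F(x)=\mathrm{dist}(x,F),\qquad \Phi_F(x)=(P_Fx,\sigma_F(x)).$$
A set of labelled points is *$(F,\gamma)$-separated* if any two of them with opposite labels satisfy
$$\|\Phi_F(x)-\Phi_F(x')\|>\gamma\max\{\sigma_F(x),\sigma_F(x')\}.\tag{2.1}$$

We write $\chi_j$ for the length of a standard Gaussian vector in $\mathbb R^j$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

### 2.2. Known Tools

**(T1) Concentration** (see Vershynin, 2018). A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/2}$. Also $\sqrt j-1\le\mathrm E\chi_j\le\sqrt j$. The singular values of a $k\times m$ Gaussian matrix are at most $\sqrt k+\sqrt m+t$ and at least $\sqrt k-\sqrt m-t$. Each of these two bounds fails with probability at most $e^{-t^2/2}$.

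**(T2) Comparison** (Gordon, 1985). Let $(X_{ij})$ and $(Y_{ij})$ be finite centred Gaussian arrays with $\mathrm EX_{ij}X_{i'j'}\ge\mathrm EY_{ij}Y_{i'j'}$, and with equality when $i=i'$. Then for all real $\lambda_{ij}$,
$$\mathrm E\min_i\max_j(X_{ij}-\lambda_{ij})\ge\mathrm E\min_i\max_j(Y_{ij}-\lambda_{ij}).$$

**(T3) Escape.** Let $K$ be a closed subset of the unit sphere, with width $\omega(K)=\mathrm E\max_{v\in K}\langle g,v\rangle$. Then $\mathrm E\min_{v\in K}\|Rv\|\ge\mathrm E\chi_k-\omega(K)$ (Gordon, 1988, Cor. 1.2).

Call a random matrix *$\kappa$-subgaussian*, for $\kappa\ge1$, if its rows are independent and isotropic with subgaussian norm at most $\kappa$. If such a matrix has $k\ge C\kappa^4\omega(K)^2$ rows, its kernel meets $K$ with probability at most $2e^{-ck/\kappa^4}$ (Vershynin, 2018, Thm. 9.4.7).

**(T4) VC bounds** (see Boucheron et al., 2005). For a class of VC dimension $V\ge1$ and $N\ge2$ i.i.d. examples, the largest gap between empirical and true error has mean at most $C\sqrt{V/N}$. With probability at least $1-\delta$, empirical risk minimization (ERM) has error at most twice the infimum over the class, plus $C(V\log N+\log(1/\delta))/N$.

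## 3. Results

The main theorem locates the threshold for linear classification.

**Theorem 3.1 (Projection Threshold).** *Let $\mathcal D$ be arbitrary, let $\varepsilon>0$ with $G_\varepsilon\neq\emptyset$, and put $t=\sqrt k-\sqrt{\Delta(\varepsilon)}$.*

1. *If $t<0$, then $\Pr\{e(R)<\varepsilon\}\le e^{-t^2/2}$.*
2. *If $t\ge9$, then*
$$\Pr\Big\{e(R)>\frac{87k}{t^2}\,\varepsilon\Big\}\le e^{-t^2/81}.$$
3. *If $R$ is instead $\kappa$-subgaussian and $k\ge C\kappa^4(1+\Delta(\varepsilon))$, then $e(R)\le C\kappa^4\varepsilon$ with probability at least $1-4e^{-ck/\kappa^4}$.*
4. *For Gaussian $R$ and every $k$,*
$$\mathrm E\,e(R)\le\varepsilon+C\Big(\frac{1+\Delta(\varepsilon)}{k}\Big)^{1/3}.$$

Part 1 is a direct application of Gordon's inequality. The new content is that it can be reversed.

If $k=(1+\eta)\Delta(\varepsilon)$ with $0<\eta\le1$, then $t^2\ge\eta^2k/12$, and part 2 gives error $O(\varepsilon/\eta^2)$ once $t\ge9$. The threshold is therefore $\Delta(\varepsilon)$ with leading constant one. The factor lost in the error does not depend on $\varepsilon$, $d$ or $\mathcal D$, and Section 5 shows that some such factor is unavoidable. Part 4 covers noisy problems, where a constant factor in the error is too much to lose.

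The next theorem concerns arbitrary classifiers, such as neural networks, polynomial rules or decision trees.

**Theorem 3.2 (Necessary Structure).**

1. *Let $\mathcal H$ have VC dimension $V\ge1$, and suppose that $\mathrm E\inf_{\varphi\in\mathcal H}\mathrm{err}(\varphi\circ R)<\varepsilon<1/11$. Then some set $A$ with $\mathcal D(A)\ge1-11\varepsilon$ is $(F,\gamma)$-separated, where*
$$\dim F\le CV\log(1/\varepsilon),\qquad \gamma=c/\sqrt{V+k}.$$
2. *Conversely, let $\gamma,\tau,\delta\in(0,1)$. Let $A$ be a measurable $(F,\gamma)$-separated set with $\dim F=m$, and suppose that $\sigma_F(x)\ge\tau\|x\|$ on $A$. If $k\ge C(m+\log(2/\delta))/\gamma^2$, there is a class with $\log|\mathcal H|\le km\log(5\sqrt k/\tau)$ and*
$$\mathrm E\inf_{\varphi\in\mathcal H}\mathrm{err}(\varphi\circ R)\le1-\mathcal D(A)+\delta .$$

So success after projection forces the label to be determined, with a gap, by a few linear features and the length of the remainder. In the converse, $\tau$ enters only through a logarithm, so it may be exponentially small. Part 1 rests on the following description of what projection does to a distribution.

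**Theorem 3.3 (Noise Model).** *Let $F$ be the span of the inputs of $M\ge2$ i.i.d. examples from $\mathcal D$, drawn independently of $R$. With $\xi\sim\mathcal N(0,I_k)$ independent of everything else, define the noisy error*
$$\widetilde{\mathrm{err}}(\varphi)=\Pr_{x,y,\xi}\{\varphi(RP_Fx+\sigma_F(x)\xi)\ne y\}.$$
*For every $k$ and every class $\mathcal H$ of VC dimension $V\ge1$,*
$$\mathrm E_{F,R}\sup_{\varphi\in\mathcal H}\big|\mathrm{err}(\varphi\circ R)-\widetilde{\mathrm{err}}(\varphi)\big|\le C\sqrt{V/M}.$$

## 4. Proofs

### 4.1. Proof of Noise Model - Theorem 3.3

Conditioning on a few random observations to remove correlations is the idea of the pinning lemma (Montanari, 2008). The span of a sample was used for dimension reduction by Balcan et al. (2006).

Let $S$ be the sample and let $\mathcal G$ be the $\sigma$-field generated by $S$ and $RP_F$. Given $S$, the matrices $RP_F$ and $RP_{F^\perp}$ are independent. Hence, for each fixed $x$, the law of $Rx$ given $\mathcal G$ is that of $RP_Fx+\sigma_F(x)\xi$. Integrating over $(x,y)$ gives
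$$\widetilde{\mathrm{err}}(\varphi)=\mathrm E[\mathrm{err}(\varphi\circ R)\mid\mathcal G].$$

Let $\hat e(\varphi)$ be the empirical error on the projected sample. It is $\mathcal G$-measurable, because the sample lies in $F$. Put $Z=\sup_\varphi|\mathrm{err}(\varphi\circ R)-\hat e(\varphi)|$. Then $|\widetilde{\mathrm{err}}(\varphi)-\hat e(\varphi)|\le\mathrm E[Z\mid\mathcal G]$ for all $\varphi$, so the expectation in the theorem is at most $2\,\mathrm EZ$. Applying (T4) for each fixed $R$ finishes the proof. □

### 4.2. Proof of Necessary Structure - Theorem 3.2

#### 4.2.1. Proof of part 1.

Choose $\varphi_R\in\mathcal H$ measurably so that $\mathrm E\,\mathrm{err}(\varphi_R\circ R)\le\varepsilon$. Let
$$A_0=\{(x,y):\Pr_R\{\varphi_R(Rx)\ne y\}\le1/10\}.$$
Markov's inequality gives $\mathcal D(A_0)\ge1-10\varepsilon$.

Let $Q$ be any distribution on $A_0$. Under $Q$, the expected least error in $\mathcal H$ is at most $1/10$. Apply Theorem 3.3 to $Q$, with $M$ a sufficiently large constant multiple of $V$. The expected least noisy error is then at most $0.11$. By (T1), $\|RP_F\|\le\sqrt k+\sqrt M+4$ except with probability $e^{-8}$.

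Since $0.11/(1-e^{-8})<1/9$, there are a subspace $F'$ of dimension at most $M$, a fixed matrix $B$ with $\|B\|^2\le C(V+k)$, and a classifier $\varphi$ such that
$$\mathrm E_{(x,y)\sim Q}\Pr_\xi\{\varphi(BP_{F'}x+\sigma_{F'}(x)\xi)\ne y\}\le1/9.$$
Call $(x,y)$ *secure* for $(F',B,\varphi)$ if the inner probability is at most $1/3$. The insecure points have $Q$-mass at most $1/3$.

*The secure points are $(F',\gamma)$-separated.* Take secure points $x,x'$ with opposite labels, and write $\sigma\ge\sigma'$ for their respective distances to $F'$. The laws
$$\mu=\mathcal N(BP_{F'}x,\sigma^2I_k),\qquad\mu'=\mathcal N(BP_{F'}x',\sigma'^2I_k)$$
are at total variation distance at least $1/3$.

If $\sigma=0$, this forces $P_{F'}x\ne P_{F'}x'$, and (2.1) holds. Suppose that $\sigma>0$ and that (2.1) fails for some $\gamma\le1/2$. Then $q=\sigma'/\sigma$ lies in $[1-\gamma,1]$, and
$$\mathrm{KL}(\mu'\|\mu)=\frac{\|BP_{F'}(x-x')\|^2}{2\sigma^2}+\frac k2(q^2-1-2\log q)\le\frac{\gamma^2}{2}\big(\|B\|^2+5k\big).$$
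For $\gamma=c/\sqrt{V+k}$ with $c$ small, this contradicts Pinsker's inequality.

*Covering almost all of $A_0$.* We use boosting (Freund & Schapire, 1997) for $J=\lceil20\log(1/\varepsilon)\rceil$ rounds. In round $\ell$, let $Q$ be proportional to $2^{n}\mathbf 1_{A_0}\mathcal D$, where $n(x,y)$ counts the earlier rounds in which $(x,y)$ was insecure. Choose a triple for $Q$ as above, and call its subspace $F_\ell$.

Each round multiplies $\int_{A_0}2^n\,d\mathcal D$ by at most $4/3$. The points of $A_0$ that are insecure in at least $J/2$ rounds therefore have mass at most
$$(4/3)^J2^{-J/2}\le e^{-J/20}\le\varepsilon.$$
Remove them from $A_0$ to obtain $A$, and put $F=F_1+\dots+F_J$.

Any two points of $A$ are secure in a common round $\ell$. If their labels differ, they satisfy (2.1) for $F_\ell$. Passing from $F_\ell$ to $F$ cannot increase the right side of (2.1). It cannot decrease the left side, because $\Phi_{F_\ell}$ is obtained from $\Phi_F$ by replacing a block of coordinates by its length, which is a 1-Lipschitz operation. Thus $A$ is $(F,\gamma)$-separated, and $\dim F\le JM$. □

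#### 4.2.2. Proof of part 2.

To each point of $A$ attach the open ball of radius $\gamma\sigma_F(x)/2$ about $\Phi_F(x)$. By (2.1), balls with opposite labels are disjoint. Let $\Psi$ be $1$ on the union of the positive balls and $-1$ elsewhere.

Identify $F$ with $\mathbb R^m$. The $k\times m$ matrices with all singular values in $[\sqrt k/2,2\sqrt k]$ contain a $\tau$-net in operator norm of size at most $(5\sqrt k/\tau)^{km}$. For each $W$ in this net, with pseudoinverse $W^+$, put into $\mathcal H$ the classifier
$$\varphi_W(v)=\Psi\Big(W^+v,\ \frac{\|v-WW^+v\|}{\sqrt{k-m}}\Big).$$

By (T1), with probability at least $1-\delta/2$ the restriction $R|_F$ is within $\tau$ of some $W$ in the net. Choose $W$ as a function of $R|_F$, and condition on $R|_F$. For $(x,y)\in A$ we then have
$$Rx=WP_Fx+\sigma_F(x)(\xi+b),$$
where $\xi$ is standard Gaussian and $\|b\|\le1$. So the two arguments of $\Psi$ differ from the two components of $\Phi_F(x)$ by at most
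$$\sigma_F(x)\frac{2(\chi_m+1)}{\sqrt k}\qquad\text{and}\qquad\sigma_F(x)\frac{|\chi_{k-m}-\sqrt{k-m}|+1}{\sqrt{k-m}}.$$
By (T1) and the choice of $k$, both are at most $\gamma\sigma_F(x)/4$ with probability at least $1-\delta/2$. In that case $\varphi_W(Rx)=y$. Integrating over $(x,y)$ gives the claim. □

### 4.3. Proof of Projection Threshold - Theorem 3.1

Write $\rho=\sqrt{\Delta(\varepsilon)}$. Parts 2, 3 and 4 are trivial for $\varepsilon>1/2$, so in those parts we assume $\varepsilon\le1/2$.

For a sequence $S=(z_1,\dots,z_n)$, let $C_S=\{w:\langle w,z_i\rangle\ge0\text{ for all }i\}$. By (T1), with probability at least $1/2$ some $w\in G_\varepsilon$ lies within $\rho+2$ of $g$. That $w$ is correct on all of an independent sample $S$ of size $n$ with probability at least $(1-\varepsilon)^n$. Therefore
$$\Pr_{S,g}\{S\text{ is separable and }\mathrm{dist}(g,C_S)\le\rho+2\}\ge\tfrac12(1-\varepsilon)^n.\tag{4.1}$$

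#### 4.3.1. Proof of part 1.

Use indices $i=(u,w)$ and $j=v$, where $u\in\mathbb R^k$ and $v\in\mathbb R^d$ are unit vectors and $w\in G_\varepsilon$. With independent standard Gaussians $\zeta\in\mathbb R$ and $g'\in\mathbb R^k$, set
$$X_{ij}=\langle R^Tu,v\rangle+\zeta,\qquad Y_{ij}=\langle g,v\rangle+\langle g',u\rangle,\qquad\lambda_{ij}=\langle w,v\rangle.$$
The covariances differ by $(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0$, which vanishes when $i=i'$. Apply (T2) to finite index sets and pass to the limit. This gives
$$\mathrm E\min_{\|u\|=1}\mathrm{dist}(R^Tu,G_\varepsilon)\ge\rho-\mathrm E\chi_k\ge|t|.$$
The minimum is a 1-Lipschitz function of $R$ in the Frobenius norm. It is zero when $e(R)<\varepsilon$, since $G_\varepsilon$ is a cone. Now apply (T1). □

#### 4.3.2. Proof of part 2.

The following lemma turns an exponentially small chance of separating a sample into a good classifier. It uses the classical leave-one-out count of support vectors (Vapnik, 1998), applied conditionally.

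**Lemma 4.1.** *Let $v,v_1,v_2,\dots$ be i.i.d. in $\mathbb R^k$. If $(v_1,\dots,v_{2N})$ is separable with probability at least $e^{-L}$, then some $u$ satisfies $\Pr\{\langle u,v\rangle\le0\}\le(L+k)/N$.*

*Proof.* Let $p_n$ be the probability that $S_n=(v_1,\dots,v_n)$ is separable. Since $p_{2N}/p_N\ge e^{-L}$, some $n\in[N,2N-1]$ satisfies
$$p_{n+1}\ge e^{-L/N}p_n\ge(1-L/N)p_n.$$

For separable $S$, let $u(S)$ be the shortest vector with $\langle u,v_i\rangle\ge1$ throughout $S$. The optimality conditions express $u(S)$ as a non-negative combination of the $v_i$ whose constraints are tight. By Carathéodory's theorem, at most $k$ of these are needed. Deleting any other point preserves the optimality conditions, and so leaves $u(S)$ unchanged.

By exchangeability, the probability that $S_{n+1}$ is separable and $u(S_n)$ errs on $v_{n+1}$ is at most $p_{n+1}k/(n+1)$. Hence
$$\Pr\{S_n\text{ separable},\ \langle u(S_n),v_{n+1}\rangle\le0\}\le(p_n-p_{n+1})+\frac{k\,p_{n+1}}{n+1}\le p_n\frac{L+k}{N}.$$
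Divide by $p_n$ and choose a separable $S_n$ that is no worse than average. □

Put $s=t/9\ge1$ and $N=\lceil s^2/\varepsilon\rceil$, and let $S$ be a sample of $2N$ copies of $z$. We have $\varepsilon N\le3s^2/2$ and $1-\varepsilon\ge4^{-\varepsilon}$. So the right side of (4.1) is at least $\frac12\cdot4^{-3s^2}\ge e^{-5s^2}$.

Call $S$ *narrow* if it is separable and $\mathrm E_g\,\mathrm{dist}(g,C_S)\le\rho+6s$. If $S$ is separable but not narrow, (T1) gives $\Pr_g\{\mathrm{dist}(g,C_S)\le\rho+2\}\le e^{-8s^2}$. Therefore
$$\Pr\{S\text{ is narrow}\}\ge e^{-5s^2}-e^{-8s^2}\ge2e^{-6s^2}.\tag{4.2}$$

Fix a narrow $S$, and let $K$ be the set of unit vectors in the convex cone that it generates. For $v\in K$ and $w\in C_S$,
$$\langle-g,v\rangle\le\langle w-g,v\rangle\le\|w-g\|.$$
Hence $\omega(K)\le\rho+6s$. By (T3), the mean of $\min_{v\in K}\|Rv\|$ is at least $3s-1\ge2s$. By (T1), the kernel of $R$ meets $K$ with probability at most $e^{-2s^2}$.

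Since $S$ is separable, no convex combination of its points is zero. If the kernel misses $K$, the same is true of the projected sequence $RS$, and so $RS$ is separable.

Now draw $S$ conditionally on being narrow, and apply Markov's inequality over $R$. Outside a set of matrices of probability at most $2e^{-2s^2}\le e^{-s^2}$, the conditional probability that $RS$ is separable is at least $1/2$. For each remaining $R$, (4.2) yields
$$\Pr_S\{RS\text{ is separable}\}\ge e^{-6s^2}.$$
Lemma 4.1, applied to $v=Rz$, gives
$$e(R)\le\frac{6s^2+k}{N}\le\Big(6+\frac k{s^2}\Big)\varepsilon.\tag{4.3}$$
As $s=t/9$ and $t^2\le k$, this is at most $87k\varepsilon/t^2$. □

#### 4.3.3. Proof of part 3.

Inequality (4.2) holds for every $s\ge1$ and does not involve $R$. Take $s=c_0\sqrt k/\kappa^2$ for a small absolute constant $c_0$. If the constant in the hypothesis is large enough, then $s\ge1$, and the subgaussian form of (T3) applies to every set of width at most $\rho+6s$.

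Each narrow sequence thus stays separable except with probability $2e^{-ck/\kappa^4}$. The same use of Markov's inequality and Lemma 4.1 gives (4.3) with probability at least $1-4e^{-ck/\kappa^4}$. Finally, $k/s^2=\kappa^4/c_0^2$. □

#### 4.3.4. Proof of part 4.

We first extend the label-flipping computation of Durrant & Kabán (2013) from a line to a subspace.

**Lemma 4.2.** *If $\dim F=m<k$ and $h\in F$, then*
$$\mathrm E\,e(R)\le\mathrm E_g\,\mathrm{err}(h+P_{F^\perp}g)+\Pr\{\chi_{k-m+1}<\|h\|\}.$$

*Proof.* Let $U=R|_F$ and $u_0=U(U^TU)^{-1}h$, so that $U^Tu_0=h$. If $h\ne0$, use an orthonormal basis of $F$ that begins with $h/\|h\|$. Then $\|h\|/\|u_0\|$ is the distance from the first column of $U$ to the span of the others, which has the law of $\chi_{k-m+1}$.

Whenever $\|u_0\|\le1$, add a vector orthogonal to the range of $U$ to obtain a unit vector $u$ that depends only on $U$. Given $U$, the vector $R^Tu$ has the law of $h+P_{F^\perp}g$. □

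We may assume $k\ge100$. Put $N=\lfloor k/100\rfloor$, $r=\rho+2$ and $a=\mathrm E\,e(R)-e^{-N}$. Then $a\le1/2$, and we may assume $a>0$. Lemma 4.2 and (T1) show that
$$\mathrm E_g\,\mathrm{err}(h+P_{F^\perp}g)\ge a\quad\text{whenever }\dim F\le N,\ h\in F,\ \|h\|\le5\sqrt N.\tag{4.4}$$

We use this to bound from above the probability in (4.1), with $n=N$. As in the Steiner formula for cones (McCoy & Tropp, 2014), we split the event according to the face of $C_S$ nearest to $g$.

*Describing the face.* For an index set $T$ with $(z_i)_{i\in T}$ linearly independent, let $F_T$ be the span of these vectors. Let $h_T\in F_T$ satisfy $\langle h_T,z_i\rangle=1$ for $i\in T$, with $h_\emptyset=0$.

On the event in (4.1), let $w_0$ be the point of $C_S$ nearest to $g$. Let $I=\{i:\langle w_0,z_i\rangle=0\}$ and $F=\mathrm{span}(z_i:i\in I)$. Optimality gives $w_0=P_{F^\perp}g$, so $\|P_Fg\|\le r$.

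The polyhedron $\{h\in F:\langle h,z_i\rangle\ge1,\ i\in I\}$ is non-empty by separability, and it contains no line. It therefore has a vertex, which equals $h_T$ for some $T\subseteq I$ with $F_T=F$. For this $T$ and all small $\lambda>0$, the classifier
$$w_\lambda=\lambda h_T+P_{F_T^\perp}g$$
is correct on all of $S$.

*The probability of one face.* Fix $T$ of size $j$ and condition on $(z_i)_{i\in T}$. Fix $\lambda$ with $\lambda\|h_T\|\le1$, and reveal the other $N-j$ points in order. Let $F_\ell$ be the span of $F_T$ and the first $\ell$ of them, and put $h_\ell=P_{F_\ell}w_\lambda$.

Let $E_\ell$ be the event that $w_\lambda$ is correct on these $\ell$ points and $\|h_\ell\|\le5\sqrt N$. These events decrease with $\ell$, and $E_\ell$ is determined by $h_\ell$ and the revealed points. Given that information, $w_\lambda-h_\ell$ is standard Gaussian on $F_\ell^\perp$, and the next point is independent of it. By (4.4), $\Pr(E_{\ell+1})\le(1-a)\Pr(E_\ell)$. Hence
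$$\Pr(E_{N-j})\le(1-a)^{N-j}\le2^j(1-a)^N.$$
The event $E_{N-j}$ is independent of $\|P_{F_T}g\|$, which has the law of $\chi_j$.

*Summing over faces.* By (T1), $\|P_{\mathrm{span}\,S}\,g\|\le4\sqrt N$ except with probability $e^{-9N/2}\le\frac14(1-\varepsilon)^N$. When this bound holds, so do all the norm conditions in the events $E_\ell$. Let $\lambda\to0$ using Fatou's lemma, sum over $T$, and compare with (4.1):
$$\tfrac14(1-\varepsilon)^N\le(1-a)^N\sum_{j=0}^N\binom Nj2^j\Pr\{\chi_j\le r\}.$$

Bounding the Gaussian density by its maximum gives $\Pr\{\chi_j\le r\}\le(er^2/j)^{j/2}$ for $j\ge1$. Also $\binom Nj\le(eN/j)^j$. With $\beta=(2Nr)^{2/3}$, the $j$-th term is at most $(e\beta/j)^{3j/2}\le e^{3\beta/2}$, and the term $j=0$ equals one.

Taking $N$-th roots gives $1-a\ge(1-\varepsilon)e^{-\theta}\ge1-\varepsilon-\theta$, where
$$\theta=\frac{3\beta/2+\log(4N+4)}{N}\le C\Big(\frac{r^2}{N}\Big)^{1/3}.$$
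Thus $\mathrm E\,e(R)\le\varepsilon+\theta+e^{-N}$, which proves part 4. □

## 5. Geometric Interpretation of the Threshold

Durrant & Kabán (2013) analyse the projected classifier $Rh$ for a unit vector $h$. Seen in the data space, and rescaled, this is $R^TRh/\|Rh\|$, which has the law of $P_{h^\perp}g+\chi_kh$. Their flipping probability therefore describes a Gaussian classifier moved a distance of about $\sqrt k$ in a direction fixed in advance.

Theorem 3.1 says that this picture becomes complete when the direction may depend on $g$. The difference can be large. Data that lie in an $m$-dimensional subspace and admit an error-free classifier have $\Delta(\varepsilon)\le m$, however small the margin.

When $G_\varepsilon$ is convex, $\Delta(\varepsilon)$ is within one of the statistical dimension of its polar cone, which is the threshold of Amelunxen et al. (2014). For a general cone, distance gives no such guarantee. A fine finite net of rays is very close to $g$, yet a random proper subspace almost surely misses every ray.

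The following example shows that the losses in parts 2 and 4 cannot be removed. Let $z$ be uniform on the $2n$ points $\alpha e_0\pm e_i$, $1\le i\le n$, with $e_0,\dots,e_n$ orthonormal. For $b>0$ put
$$p=\Pr\{|g_1|>b\},\qquad q=\mathrm E[g_1^2;\,|g_1|>b].$$
Make $g_0$ positive, and set to zero each other coordinate with $|g_i|\le b$. This shows that $\Delta(\varepsilon)\le(1-q+o(1))n$ for every fixed $\varepsilon>p/2$, uniformly in $\alpha$.

On the other hand, any $k$ columns of $R$ are linearly independent. As $\alpha\to0$, a projected classifier can therefore be correct on both points of at most $k-1$ pairs. So $e(R)\ge(n-k)/(2n)$ with probability tending to one.

- For large $b$, take $\varepsilon=p$ and $k=\lfloor(1-q/2)n\rfloor$. For large $n$ we have $k\ge(1+q/2)\Delta(\varepsilon)$, but $e(R)\ge q/4\ge b^2\varepsilon/4$. The factor in part 2 must therefore diverge as $\eta\to0$.
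- For small $b$, take $\varepsilon=1/2-(1-p)/3$ and $k=\lfloor(1-p)n/3\rfloor$. Then $(1+\Delta(\varepsilon))/k=O(b^2)$ for large $n$, but $e(R)\ge\varepsilon+cb$. The exponent in part 4 therefore cannot exceed $1/2$.

## 6. Two Corollaries

### 6.1. Generalization Error of the Projected ERM Classifier

Let $\hat u$ be the linear ERM classifier trained on $N$ projected examples, and let $\varepsilon^*=\inf_w\mathrm{err}(w)$.

**Corollary 6.1 (Generalization Error).** *Let $t$ be as in Theorem 3.1. If $t<0$, then $\mathrm{err}(R^T\hat u)\ge\varepsilon$ with probability at least $1-e^{-t^2/2}$, for every $N$. If $t\ge9$, then with probability at least $1-\delta-e^{-t^2/81}$,*
$$\mathrm{err}(R^T\hat u)\le\frac{174k}{t^2}\,\varepsilon+C\,\frac{k\log N+\log(1/\delta)}{N}.$$
*Moreover, consider any family of distributions, in any dimensions. Some choice $k=k(N)$ makes $\mathrm E\,\mathrm{err}(R^T\hat u)-\varepsilon^*$ tend to zero uniformly over the family if and only if $\Delta(\varepsilon^*+\eta)$ is bounded over the family for each $\eta>0$.*

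*Proof.* The first two claims follow from parts 1 and 2 with (T4).

If $\Delta(\varepsilon^*+\eta)$ is bounded for each $\eta$, then part 4 and (T4) give uniform convergence with $k=\lceil\sqrt N\rceil$. Conversely, suppose that for some $k$ and $N$ the expected excess error is at most $\eta/4$ throughout the family. Then $\Pr\{e(R)<\varepsilon^*+\eta\}\ge3/4$, and part 1 gives $\sqrt{\Delta(\varepsilon^*+\eta)}\le\sqrt k+1$. □

### 6.2. Choice of the Random Matrix

**Corollary 6.2 (Universality).** *Suppose that a Gaussian matrix with $k$ rows achieves $e(R)<\varepsilon$ with probability at least $e^{-k}$. Then every $\kappa$-subgaussian matrix $R'$ with $k'\ge C\kappa^4k$ rows achieves $e(R')\le C\kappa^4\varepsilon$ with probability at least $1-4e^{-ck'/\kappa^4}$.*

*Proof.* Part 1 gives $\Delta(\varepsilon)\le(1+\sqrt2)^2k$. Now apply part 3. □

On every distribution, then, random sign matrices do as well as Gaussian ones, up to constant factors in dimension and error. A single such matrix also competes, in the same sense, with the best of exponentially many Gaussian draws.

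## 7. Summary and Discussion

For an arbitrary distribution, the number of projections needed for linear classification is governed by one quantity: the squared distance from a Gaussian vector to the good classifiers. Gordon's lower bound is attained with its exact leading constant, despite the lack of convexity, at the cost of a constant factor in the error. Up to constants, the same number of projections suffices for every subgaussian matrix. For general classifiers, success after projection requires a gap between the classes relative to a subspace of small dimension.

Three quantitative questions remain open. We do not know the best dependence on $\eta$ in the error factor of Theorem 3.1. The best exponent in its part 4 lies between $1/3$ and $1/2$. We also do not know whether the factor $\log(1/\varepsilon)$ in Theorem 3.2 is needed.
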